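# Public Seeds: Coordinated Ensembles for Multiclass Learning under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In targeted poisoning, an adversary who knows the test example replaces an $\eta$ fraction of the training set. For binary classes of VC dimension $d$, the optimal excess error is $\tilde\Theta(\sqrt{d\eta})$. Attaining it requires randomness, but the adversary may be shown the random seed. With many labels, the known arguments face two obstacles: an adversary who sees the seed can exploit the wrong labels, and the complexity of a class splits into two dimensions that can be arbitrarily far apart.

We determine the optimal excess error for every multiclass hypothesis class, up to factors polylogarithmic in $1/\eta$. It is
$$\min\Big\{1,\ \sqrt{d_{\rm N}\,\eta}+d_{\rm DS}\,\eta\Big\},$$
where $d_{\rm N}$ is the Natarajan dimension and $d_{\rm DS}$ is the Daniely–Shalev-Shwartz dimension. The bound does not depend on the number of labels and holds with a public seed. Adapting the coordinated ensembles of Hot PATE, we show that any learner can be converted to a public-seed learner with the same accuracy at half the poisoning budget. This factor of two is tight.

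## 1 Introduction

Training data are often collected from sources that an attacker can edit. The attacker may care about just one prediction, such as the identity assigned to one face or the token that follows one prompt. A model can be accurate on average under every fixed corruption and still fail on almost every test point when the corruption is tailored to that point.

Instance-targeted poisoning [14, 15], described as Framework 1, models this threat.

> **Framework 1: Targeted poisoning**
>
> 1. Draw a sample $S\sim\mathcal D^n$, a target $(x,y)\sim\mathcal D$, and the learner's seed $\rho$.
> 2. The adversary sees $S$ and $(x,y)$. If the seed is *public*, it also sees $\rho$.
> 3. The adversary replaces at most $\eta n$ examples, producing $S'$.
> 4. The learner succeeds if $\mathcal A(S',x;\rho)=y$.

The *excess error* compares the learner under attack with the best hypothesis in a class $\mathcal H$ on clean data. Hanneke et al. [15] obtained the rate $\Theta(d\eta)$ for realizable distributions. They also showed that deterministic learners cannot have vanishing excess error in the agnostic case. Chornomaz, Koren, Moran and Waknine [6] then obtained the agnostic rate $\tilde\Theta(\sqrt{d\eta})$, even with a public seed. These results concern two labels. To our knowledge, the multiclass rate has remained open for both secret and public seeds.

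### 1.1 Targeted poisoning in the multiclass setting

**Revealing the seed.** With two labels, a learner can compare its probability of predicting $1$ with a uniform threshold. The best attack is then the same for every threshold, so revealing the threshold is harmless. With three labels this fails. If the correct label has probability $1/2$, moving the remaining mass between the wrong labels can shift its sampling interval from $[0,1/2)$ to $[1/2,1)$.

**Two dimensions.** Multiclass learnability is characterized by $d_{\rm DS}$, which can be arbitrarily large even when $d_{\rm N}=1$ [5]. Without poisoning, the excess error from $m$ examples is $\tilde\Theta(\sqrt{d_{\rm N}/m}+d_{\rm DS}/m)$ [7, 22]. The binary approach to poisoning makes a stable random choice among candidate predictors. Describing a multiclass predictor takes about $d_{\rm DS}$ examples, so this approach leads to the rate $\sqrt{d_{\rm DS}\eta}$.

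This leaves two questions. Does a secret seed improve the multiclass rate? And must $d_{\rm DS}$ appear under the square root?

### 1.2 Overview of Contributions and Roadmap

The answer to both questions is no.

Our starting point is Hot PATE [8], which aggregates the diverse output distributions of an ensemble of teachers. Its teachers sample with shared exponential variables. A token that has probability at least $q$ for many teachers then receives many votes at once, with probability $\Omega(q)$.

We regard *the possible poisoned samples* as an ensemble. Succeeding with a public seed means that this ensemble votes unanimously for the correct label. Coordination alone is insufficient, since the adversary can put a little mass on a label whose exponential variable is tiny. We therefore first replace each distribution by its robust part. This gives counterparts of the two requirements in [8]:

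- **Transfer.** A label that is likely under all nearby samples keeps its weight under every attack.
- **Relevance.** No attack raises the weight of a label above its probability on the clean sample.

**Theorem 1** (Informal, see Theorems 2 and 4).

- **(Public seeds)** Every secret-seed learner that withstands $2t$ replacements yields an equally accurate public-seed learner that withstands $t$.
- **(Optimal rate)** With either kind of seed, the optimal excess error of every class is $\tilde\Theta\big(\min\{1,\sqrt{d_{\rm N}\eta}+d_{\rm DS}\eta\}\big)$.

For example, when $d_{\rm N}=1$ and $d_{\rm DS}=\eta^{-1/2}$, the rate is about $\eta^{1/2}$, whereas $\sqrt{d_{\rm DS}\eta}=\eta^{1/4}$.

Section 2 gives the definitions and Section 3 the conversion to public seeds. In Section 4 we construct the secret-seed learner, which has two components.

The first chooses *which examples to get right*. It selects a *container*, a set of labeled examples whose relevant part has few internal conflicts. Testing membership in a container does not require finding a label, and we show that $\tilde O(d_{\rm N})$ examples suffice to describe a good one. A stable choice among containers costs $\tilde O(\sqrt{d_{\rm N}\eta})$.

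The second component *finds the labels*, by a majority vote of teachers trained inside the container. A majority tolerates a constant fraction of affected teachers, so each teacher can use nearly $1/\eta$ examples. This costs $\tilde O(d_{\rm DS}\eta)$.

The components are joined by a score that lower bounds the robust accuracy of the majority and whose sensitivity depends on neither dimension. Section 5 derives the rate. Related work is discussed in Appendix A, and deferred proofs are in Appendices B–E.

## 2 Robust Accuracy

The domain $X$ and label set $Y$ are countable, and $\mathcal H\subseteq Y^X$ has at least two members. A *pseudo-cube* of dimension $d$ is a finite nonempty subset of $Y^d$ in which every pattern has, for each coordinate, a neighbor that differs exactly there.

The dimension $d_{\rm DS}$ is the largest $d$ such that the restriction of $\mathcal H$ to some $d$ points contains a pseudo-cube [10]. The dimension $d_{\rm N}$ is defined in the same way, using a product of $d$ two-element sets [21]. Thus $1\le d_{\rm N}\le d_{\rm DS}$. We assume $d_{\rm DS}<\infty$.

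Let $B_t(S)$ be the set of samples of the same length as $S$ that differ from it in at most $t$ positions.

**Definition 1** (Robust accuracy). The accuracies of a learner with a secret and a public seed are
$$
\begin{aligned}
\mathrm{sec}_t(\mathcal A;S,x,y)&=\inf_{S'\in B_t(S)}\Pr_\rho[\mathcal A(S',x;\rho)=y],\\
\mathrm{pub}_t(\mathcal A;S,x,y)&=\Pr_\rho[\mathcal A(S',x;\rho)=y\text{ for all }S'\in B_t(S)].
\end{aligned}
$$
The optimal excess error with a secret seed is
$$
\varepsilon_{\rm sec}(\eta,n)=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\sup_{h\in\mathcal H}\Pr_{\mathcal D}[h(x)=y]-\mathbb E\,\mathrm{sec}_{\lfloor\eta n\rfloor}(\mathcal A;S,x,y)\Big),
$$
where $S\sim\mathcal D^n$ and $(x,y)\sim\mathcal D$ are independent. We define $\varepsilon_{\rm pub}$ analogously. Clearly $\varepsilon_{\rm sec}\le\varepsilon_{\rm pub}$.

**Remark 1** (Scope). Learners know $\mathcal H$ and $\eta$, may be improper, and are computationally unrestricted.

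## 3 Coordination across poisoned samples

Fix a learner $\mathcal A$ and a point $x$, and write $p_y(S)=\Pr_\rho[\mathcal A(S,x;\rho)=y]$. The original coins of $\mathcal A$ are averaged out in this definition. The only randomness in Algorithm 1 is its public seed.

> **Algorithm 1: CoordinatedPredictor** $\mathcal A^{\rm coo}_t$
>
> **Input:** sample $S'$ and point $x$. **Seed:** independent $u_y\sim\mathrm{Exp}[1]$ for $y\in Y$.
>
> 1. For each label $y$, set $w_y(S')=\inf_{S''\in B_t(S')}p_y(S'')$.
> 2. Return the unique maximizer of $w_y(S')/u_y$, or a default label if there is none.

### 3.1 Properties of coordinated predictions

**Observation 1** (Transfer and relevance). For every $S'\in B_t(S)$ and $y\in Y$,
$$\mathrm{sec}_{2t}(\mathcal A;S,x,y)\le w_y(S')\le p_y(S).$$
Indeed, $B_t(S')$ is contained in $B_{2t}(S)$ and contains $S$.

**Theorem 2** (Public seeds). For every learner $\mathcal A$ and all $t,S,x,y$,
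$$\mathrm{pub}_t(\mathcal A_t^{\rm coo};S,x,y)\ge\mathrm{sec}_{2t}(\mathcal A;S,x,y).$$

*Proof.* Let $\alpha$ be the right side, and assume $\alpha>0$. By Observation 1, the event
$$\frac{u_y}{\alpha}<\inf_{y'\ne y}\frac{u_{y'}}{p_{y'}(S)}$$
makes $y$ the output for all $S'\in B_t(S)$ simultaneously. The two sides are independent exponential variables with rates $\alpha$ and $1-p_y(S)$. The event therefore has probability $\alpha/(\alpha+1-p_y(S))$, which is at least $\alpha$ because $\alpha\le p_y(S)$. ∎

**Remark 2** (Tightness). No conversion achieves this guarantee with $2t-1$ in place of $2t$. For $y\in[M]$, let $S_y$ consist of $2t$ copies of $(x,y)$. Returning the label of a random example gives $\mathrm{sec}_{2t-1}\ge1/(2t)$ on every $S_y$. However, the balls $B_t(S_y)$ intersect pairwise, so each seed succeeds for at most one $y$. Hence every learner has $\mathrm{pub}_t\le1/M$ for some $y$. Take $M>2t$.

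## 4 A Robust Multiclass Ensemble

We now fix an arbitrary sample $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, and the poisoning budget $\ell=\lceil\log_2m\rceil$. In Section 5 we take $m\approx1/\eta$.

For a multiset $B$ of examples, let $\mathrm{loss}(B)$ be the fewest mistakes that a member of $\mathcal H$ makes on $B$. Adding an example increases the loss by $0$ or $1$. We write $+$ for multiset union. A set $R\subseteq[m]$ is *realizable* if its examples have loss zero, and $\mathrm{opt}(S)$ is the largest size of such a set.

We use the following parameters, which are not optimized:
$$
\begin{gathered}
r=2048\ell,\qquad d_L=3d_{\rm N}\ell,\qquad k=256\,d_Lr\ell,\qquad K=8d_{\rm DS}r\ell,\\
\theta=\frac1{18\ell},\qquad\gamma=\frac1{800\ell},\qquad\Gamma=\frac{48}{\gamma},\qquad\zeta=600\ell(K+1),\\
b_j=(1+3\theta)^j\frac\zeta\theta,\qquad Q=\frac{256\,\Gamma\ell}{\theta^2},\qquad P=\big\lceil\sqrt{d_{\rm N}m}\,\big\rceil .
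\end{gathered}
$$
We assume $m\ge100\ell$ and $m>8d_L$. Otherwise $m=O(\ell d_{\rm DS})$, and Theorem 3 below is trivial. In particular, $e^\ell>m+2$.

### 4.1 Menus, conflicts and cores

A *menu* $L$ assigns a set $L(x)$ of at most $m$ labels to each point. The next two claims are versions of known tools [5, 7, 11, 22]. Appendix B proves them in the form we need.

**Claim 1** (Base predictors). For each menu $L$ and $Z\subseteq[m]$, there is a nonempty family $\mathcal F(Z,L)$ of predictors with these properties:

- It is determined by $L$ and the examples indexed by $Z$, and it is increasing in $Z$.
- It satisfies $\ln|\mathcal F(Z,L)|\le8d_Lr\ell$.
- If $R\subseteq Z$ is realizable and $y_i\in L(x_i)$ for all $i\in R$, then some member is correct on all of $R$.

The same holds for the unrestricted choice $L\equiv Y$, with the bound $\ln|\mathcal F(Z,Y)|\le K$.

**Claim 2** (Menus). There is a randomized procedure $\mathrm{Menu}(S)$ that reads $2\lfloor m/(100\ell)\rfloor$ uniformly random positions and returns a menu $L$ such that, for every realizable $R$,
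$$\sum_{i\in R}\Pr[y_i\notin L(x_i)]\le\zeta .$$

We measure conflicts using only $k$ examples at a time. For nonzero $\varphi\in[0,1]^m$, write $|\varphi|=\sum_i\varphi_i$. Let $\Lambda(\varphi)=\mathbb E\,\mathrm{loss}(B)/k$, where $B$ consists of $k$ independent examples drawn from $S$ according to $\varphi/|\varphi|$. Set $\Lambda(0)=0$.

**Definition 2** (Conflict). For $W\subseteq[m]$,
$$\mathrm{Conf}(W)=\sup\Big\{|\varphi|\big(\Lambda(\varphi)-\tfrac18\big):\ \varphi\in[0,1]^m\text{ is supported on }W\Big\}.$$

A *container* is a set $G\subseteq X\times Y$. It may include examples that can be fitted a few at a time but cannot be learned. We discount these by passing to its core.

**Definition 3** (Core). A vector $u\in[0,1]^m$ is *$(G,j)$-feasible* if
$$\sum_{i\in R}(1-u_i)\le b_j\qquad\text{for every realizable }R\subseteq\{i:z_i\in G\}.$$
The *core* is the unique feasible vector $v$ of least Euclidean norm. We write $\Psi(G,j)=\|v\|^2$.

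### 4.2 Teachers and their score

> **Algorithm 2: Teacher** $(S,G,j)$
>
> 1. Draw $L\leftarrow\mathrm{Menu}(S)$.
> 2. Compute the core $v$, and set $\tilde v_i=\max\{v_i-\theta,0\}/(1-\theta)$.
> 3. Keep each index $i$ independently with probability $\gamma\tilde v_i^2$. Let $Z$ be the set of kept indices with $y_i\in L(x_i)$.
> 4. Among plurality votes of $r$ members of $\mathcal F(Z,L)$, return one with the fewest mistakes on $Z$.

All ties are broken by fixed rules. The *ensemble* for $(G,j)$ predicts at $x$ the label that a teacher returns with probability greater than $1/2$, or a default label if there is none. This prediction is a deterministic function of the sample.

Let $\mathrm{Rob}_S(G,j)$ be the set of indices $i$ such that the ensemble predicts $y_i$ at $x_i$ on every $S'\in B_\ell(S)$. The size of this set may be very sensitive to $S$, so we select containers using the following score instead:
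$$
\begin{aligned}
\mathrm{Pen}(G,j)&=\inf_{u\ (G,j)\text{-feasible}}\Big[\mathrm{Conf}(\{i:u_i>\theta/2\})+\frac8{\theta^2}\big(\|u\|^2-\Psi(G,j)\big)\Big],\\
V_S(G,j)&=3\Psi(G,j+1)-2\Psi(G,j)-\Gamma\,\mathrm{Pen}(G,j).
\end{aligned}
$$
Its two properties are proved in Appendix C.

**Lemma 1** (Sensitivity). For every $(G,j)$ and $S'\in B_\ell(S)$,
$$|V_S(G,j)-V_{S'}(G,j)|\le\sigma:=5\ell+\Gamma(2\ell+16\ell/\theta^2)=O(\ell^4).$$

**Lemma 2** (Validity). For every $(G,j)$,
$$|\mathrm{Rob}_S(G,j)|\ge V_S(G,j)-\Gamma d_Lr^2\ell.$$

### 4.3 Containers and the learner

A *test* is specified by a sequence $A$ of at most $32k$ examples and sequences $C_1,\dots,C_r$ of at most $k$ examples each. It *rejects* $z\in X\times Y$ if
$$\frac1r\sum_{c=1}^r\big(\mathrm{loss}(A+C_c+z)-\mathrm{loss}(A+C_c)\big)\ge\frac1{16}.\tag{1}$$

Given a *pool* of sample positions, a *candidate* consists of an integer $0\le j\le6\ell$ and at most $Q$ tests built from examples in the pool. Its container $G$ is the set of examples that none of these tests rejects. We index candidates by the positions they use. The resulting list $\mathcal C$ satisfies
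$$\ln|\mathcal C|=O(Qrk\ell)=O(d_{\rm N}\ell^9).$$

**Lemma 3** (A good container; proof in Appendix D). Let $a=2rkm/P$ and $\Delta=Qa+6\zeta/\theta$. With probability at least $1-4Q/m^3$, a pool of $2QP$ independent uniform positions yields a candidate with $V_S(G,j)\ge\mathrm{opt}(S)-2\Delta$.

> **Algorithm 3: ContainerLearner** $(S,x)$
>
> 1. Draw a pool of $2QP$ independent uniform positions.
> 2. Choose a candidate $(G,j)$ with probability proportional to $\exp(\beta V_S(G,j))$, where $\beta=\sqrt{d_{\rm N}/m}$.
> 3. Return the prediction at $x$ of the ensemble for $(G,j)$.

**Theorem 3** (Robust accuracy on a sample). For every $S$ of length $m\ge2$, the learner $\mathcal A$ of Algorithm 3 satisfies
$$\sum_{i=1}^m\mathrm{sec}_\ell(\mathcal A;S,x_i,y_i)\ge\mathrm{opt}(S)-O\Big(\ell^9\big(\sqrt{d_{\rm N}m}+d_{\rm DS}\big)\Big).$$

*Proof.* Fix $i$ and $S'\in B_\ell(S)$. The pool avoids the changed positions except with probability $2QP\ell/m$. When it does, $S$ and $S'$ have the same candidates. By Lemma 1, each candidate is then at least $e^{-2\beta\sigma}$ times as likely on $S'$ as on $S$. Therefore
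$$\Pr[\mathcal A(S',x_i)=y_i]\ge\Pr[i\in\mathrm{Rob}_S(G,j)]-2QP\ell/m-2\beta\sigma,$$
where the candidate on the right is chosen using $S$. The right side does not depend on $S'$. So the sum in the theorem is at least
$$\mathbb E|\mathrm{Rob}_S(G,j)|-2QP\ell-2\beta\sigma m.$$

Given the pool, the expected score in Step 2 is at least $\max V_S-\ln|\mathcal C|/\beta$, because the entropy of the choice is at most $\ln|\mathcal C|$. We apply Lemma 2 when the pool satisfies Lemma 3, and use $|\mathrm{Rob}_S|\ge0$ otherwise. This gives
$$\mathbb E|\mathrm{Rob}_S(G,j)|\ge\mathrm{opt}(S)-2\Delta-\frac{\ln|\mathcal C|}\beta-\Gamma d_Lr^2\ell-\frac{4Q}{m^2}.$$
Here $Q=O(\ell^4)$ and $\Delta=O(\ell^8\sqrt{d_{\rm N}m}+\ell^4d_{\rm DS})$. Every subtracted term is within the stated bound. ∎

## 5 The optimal excess error

**Theorem 4** (Optimal rate). There are absolute constants $c,C>0$ such that, for every class $\mathcal H$, every $\eta\in(0,1)$ and every $n\ge\eta^{-1}\ln(100/\eta)$,
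$$
c\min\big\{1,\sqrt{d_{\rm N}\eta}+d_{\rm DS}\eta\big\}
\le\varepsilon_{\rm sec}(\eta,n)\le\varepsilon_{\rm pub}(\eta,n)
\le C\ln^9(e/\eta)\big(\sqrt{d_{\rm N}\eta}+d_{\rm DS}\eta\big).
$$

*Proof.* The lower bound is proved in Appendix E. For the upper bound we may assume $\eta\le1/8$. By Theorem 2, it suffices to give a secret-seed learner for budget $2\eta n$.

Let $m=\lfloor1/(4\eta)\rfloor$. The learner selects $m$ distinct positions uniformly at random and runs Algorithm 3, denoted $\mathcal A$, on them. For any fixed attack, the probability of selecting at least $\ell$ corrupted positions is at most $(2\eta m)^\ell\le1/m$.

Let $U$ be the clean subsample, and let $U^i$ be $U$ with its $i$th example replaced by the target $(x,y)$. If fewer than $\ell$ selected positions are corrupted, the observed subsample lies in $B_\ell(U^i)$ for every $i$. Thus, under every attack, the success probability is at least
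$$\mathbb E_{\rm positions}\Big[\frac1m\sum_{i=1}^m\mathrm{sec}_\ell(\mathcal A;U^i,x,y)\Big]-\frac1m .$$

Now average over the clean sample and the target. Each $U^i$ has law $\mathcal D^m$ and has the target in position $i$. By Theorem 3, the expected robust accuracy is at least
$$\frac{\mathbb E\,\mathrm{opt}(U)}m-O\Big(\ell^9\big(\sqrt{d_{\rm N}/m}+d_{\rm DS}/m\big)\Big).$$
The first term is at least $\sup_h\Pr[h(x)=y]$, and $m\ge1/(8\eta)$. ∎

## Conclusion

For every multiclass hypothesis class, targeted poisoning at rate $\eta$ costs the same, up to logarithmic factors, as having only $1/\eta$ clean examples. Coordinating the predictions of all poisoned samples makes this guarantee hold with a public seed.

We have not determined the exact logarithmic factors. Our learners are also inefficient, since both the robust part of a prediction and the container score involve large optimization problems.

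## References

1. O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. 2019.
2. J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *JAMS*, 2015.
3. G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
4. A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
5. N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
6. B. Chornomaz, Y. Koren, S. Moran, T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. 2025.
7. A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. 2025.
8. E. Cohen, B. Cohen-Wang, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132.
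9. Y. Dagan, V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.
10. A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
11. O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
12. R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
13. J. Jia, X. Cao, N. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021.
14. J. Gao, A. Karbasi, M. Mahmoody. Learning and certification under instance-targeted poisoning. *UAI*, 2021.
15. S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.
16. S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. 2026.
17. L. Kish, A. Scott. Retaining units after changing strata and probabilities. *JASA*, 1971.
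18. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
19. A. Levine, S. Feizi. Deep partition aggregation. *ICLR*, 2021.
20. F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
21. B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
22. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. 2026.
23. D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.

## A Related work

**Poisoning.** Voting over partitions or subsamples is a standard defense [13, 19], analyzed in the PAC setting in [14, 15]. Chornomaz et al. [6] is the closest work. Theorem 4 recovers their binary rate up to logarithms. For two labels their conversion to public seeds preserves the budget, which Remark 2 rules out in general. Blanc [3] uses randomized hypotheses to obtain optimal error when the corruption does not depend on the test point.

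**Coordination.** Coordinated sampling has a long history [1, 4, 17, 18]. From Hot PATE [8] we take its use to make an ensemble agree, the transfer and relevance requirements, and the idea of retaining the robust part of a distribution. Our ensemble ranges over a Hamming ball of samples and must agree unanimously.

**Multiclass learning.** Menus were introduced by Brukhim et al. [5]. The procedure in Claim 2 follows Cohen et al. [7], who identified the separate roles of the two dimensions without poisoning. Lemma 4 is due to Pabbaraju [22], building on [10, 16].

**Other tools.** Applying the exponential mechanism [20] to candidates built from a subsample follows [6, 9]. Lemma 2 uses the minimax proof of the hard-core lemma [12]. Our containers are inspired by hypergraph containers [2, 23], which cover independent sets by nearly independent sets with short descriptions. The tests (1), the core and the low-sensitivity score are the ingredients we add.

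## B Base Predictors and Menus

We repeatedly use the following consequence of Hoeffding's inequality and a union bound.

**Sampling fact.** The average of $r$ independent copies of a random vector in $[0,1]^m$ differs from its mean by less than $1/32$ in every coordinate, except with probability $2me^{-4\ell}\le2m^{-3}$.

A *line* of $W\subseteq Y^s$ in direction $j$ is a maximal subset of patterns that agree outside coordinate $j$.

**Lemma 4** ([10, 16, 22]). Suppose no projection of $W\subseteq Y^s$ to more than $d$ coordinates contains a pseudo-cube. Then each line can pick one of its members so that every pattern is picked by all but at most $2d$ of its lines.

*Proof.* First let $W$ be finite, and let $I$ be a set of more than $d$ coordinates. Suppose a real function on $W|_I$ is orthogonal to every function that ignores some coordinate of $I$. It sums to zero on every line of $W|_I$, so its support is empty or a pseudo-cube. Hence it is zero. By induction, $\mathbb R^W$ is spanned by functions of at most $d$ coordinates. Choose a basis of such functions.

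Let $\lambda_j$ be the number of lines in direction $j$. The functions that ignore $j$ form a space of dimension $\lambda_j$, so at least $|W|-\lambda_j$ basis functions use $j$. Thus
$$\sum_{\text{lines }e:\ |e|\ge2}|e|\le2\sum_j(|W|-\lambda_j)\le2d|W|.$$
Some pattern therefore shares at most $2d$ of its lines with other patterns. Delete it and repeat. Let each line pick the member deleted last.

If $W$ is infinite, exhaust it by finite subsets. Pass to a subsequence along which each statement "line $e$ picks $w$" is eventually constant. Lines with no limiting pick choose arbitrarily. The bound is preserved. ∎

*Proof of Claim 1.* Put $d=d_L$ for a menu, and $d=d_{\rm DS}$ for $L\equiv Y$. On any $8d+1$ points, let $W$ be the set of patterns of $\mathcal H$ whose labels all belong to the corresponding sets $L(x)$.

Lemma 4 applies to $W$. For $L\equiv Y$ this is immediate. For a menu, we use Natarajan's lemma [21]: a subset of $[m]^{d'}$ of Natarajan dimension at most $d_{\rm N}$ has at most $(d'm^2)^{d_{\rm N}}$ members. A pseudo-cube of dimension $d'$ has at least $2^{d'}$ members, by induction on its slices. Since $d'\le8d_L+1\le m$, we get $2^{d'}\le m^{3d_{\rm N}}$, and so $d'\le d_L$.

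Fix the picks as a function of the multiset of points. Given $8d$ examples and a query, a *base predictor* returns the query's label in the pick of the line determined by those examples. If there is no such line, it returns the default label. By exchangeability, for every distribution on a set $R$ as in the claim, a base predictor trained on independent draws has expected error at most $2d/(8d+1)\le1/4$.

By the minimax theorem, some distribution over base predictors trained on $R$ errs with probability at most $1/4$ at each index of $R$. By the sampling fact, some plurality of $r$ of them is correct on all of $R$.

Let $\mathcal F(Z,L)$ consist of the constant default predictor and all pluralities of $r$ base predictors trained on $Z$. Its size is at most $1+m^{8dr}\le e^{8dr\ell}$. ∎

*Proof of Claim 2.* Let $s=\lfloor m/(100\ell)\rfloor\ge m/(200\ell)$. Draw a first batch $Z$ of $s$ independent uniform positions, and put $F=\mathcal F(Z,Y)$. Start with the empty menu $L_0$. For $j=1,\dots,s$, perform these steps:

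1. Draw $f_j\in F$ from the distribution $p_j(f)\propto2^{\sum_{j'<j}g_{j'}(f)}$.
2. Set $L_j(x)=L_{j-1}(x)\cup\{f_j(x)\}$.
3. Draw a fresh uniform position $i$, and set $g_j(f)=\mathbf 1\{f(x_i)=y_i\notin L_{j-1}(x_i)\}$.

Return $L=L_s$.

Fix a realizable $R$. By Claim 1, some $f_R\in F$ is correct on $R\cap Z$. A union bound over $\mathcal F([m],Y)$ shows that $f_R$ makes more than $m(K+\tau)/s$ mistakes on $R$ with probability at most $e^{-\tau}$. Its expected number of mistakes on $R$ is thus at most $m(K+1)/s$.

In step $j$ the total weight is multiplied by $1+\langle p_j,g_j\rangle$. Hence
$$\ln2\cdot\sum_jg_j(f_R)\le K+\sum_j\langle p_j,g_j\rangle .$$
The expectation of $\langle p_j,g_j\rangle$ is the expected fraction of indices whose label first enters the menu at step $j$. These fractions sum to at most one. The expectation of $g_j(f_R)$ is at least the expected fraction of indices with $f_R(x_i)=y_i\notin L(x_i)$. The expected number of such indices is therefore at most $m(K+1)/(s\ln2)$.

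Adding the two bounds gives at most $3m(K+1)/s\le\zeta$. ∎

## C Properties of the Score

**Conflict.** The quantity $\mathrm{Conf}(W)$ is nonnegative, is monotone in $W$, and depends only on the examples indexed by $W$. Moreover,
$$\mathrm{Conf}(W\cup J)\le\mathrm{Conf}(W)+2|J|.\tag{2}$$
To see this, let $\varphi$ be supported on $W\cup J$, and let $\varphi_0$ be its restriction to $W$. Put $\delta=|\varphi|-|\varphi_0|\le|J|$. If $\varphi_0=0$, the value of $\varphi$ is at most $\delta$. Otherwise the normalized vectors have total variation distance $\delta/|\varphi|$. Replacing one example changes the loss by at most one, so $\Lambda(\varphi)\le\Lambda(\varphi_0)+\delta/|\varphi|$. Consequently
$$|\varphi|\big(\Lambda(\varphi)-\tfrac18\big)\le|\varphi_0|\big(\Lambda(\varphi_0)-\tfrac18\big)+2\delta.$$

**Cores.** The core is the projection of the origin onto a closed convex set. Every feasible $u$ therefore satisfies
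$$\|u-v\|^2\le\|u\|^2-\Psi(G,j).\tag{3}$$
Let $S'$ differ from $S$ on a set $J$ with $|J|\le\ell$, and use primes for quantities computed from $S'$. Let $u^J$ be $u$ with its coordinates in $J$ set to one. If $u$ is feasible for $S$, then $u^J$ is feasible for $S'$, and $\|u^J\|^2\le\|u\|^2+\ell$. By symmetry, and then by (3) applied to $v^J$ on $S'$,
$$|\Psi(G,j)-\Psi'(G,j)|\le\ell,\qquad\sum_{i\notin J}(v_i-v_i')^2\le2\ell.\tag{4}$$

*Proof of Lemma 1.* In the definition of $\mathrm{Pen}$, pass from $(S,u)$ to $(S',u^J)$. By (2), the conflict increases by at most $2\ell$. By (4), the second term increases by at most $16\ell/\theta^2$. The argument is symmetric in $S$ and $S'$. The remaining terms of $V$ change by at most $5\ell$. ∎

*Proof of Lemma 2.* Put $q_i=\tilde v_i^2$ and $W=\{i:v_i>\theta\}$. Let $\epsilon_i$ be the probability that a teacher trained on $S$ errs on $z_i$.

**Step 1: an attack changes the teacher's law by at most $1/8$.** Couple teachers on $S$ and $S'\in B_\ell(S)$. Their menus agree except with probability $1/50$. Neither keeps an index of $J$, except with probability $\gamma\ell=1/800$.

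For the other indices, we use the squared Hellinger distance $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. It is subadditive over products, and total variation distance is at most $H$. The function $\xi\mapsto\sqrt{1-\xi^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$. By (4), the laws of the keep decisions outside $J$ thus satisfy
$$H^2\le2\gamma\sum_{i\notin J}(\tilde v_i-\tilde v_i')^2\le\frac{4\gamma\ell}{(1-\theta)^2}\le\frac1{100}.$$
The teachers can therefore be coupled to return the same predictor except with probability $\frac1{50}+\frac1{800}+\frac1{10}<\frac18$. In particular, every $i$ with $\epsilon_i<1/3$ belongs to $\mathrm{Rob}_S(G,j)$. Since $q_i\le1$,
$$|\mathrm{Rob}_S(G,j)|\ge\sum_iq_i(1-3\epsilon_i).\tag{5}$$

**Step 2: labels missing from the menu.** Let $e_i=\Pr[y_i\notin L(x_i)]$. We have
$$1-\tilde v_i(1-e_i)\le\frac{1-v_i}{1-\theta}+e_i,\qquad\frac{b_j}{1-\theta}+\zeta\le b_{j+1}.$$
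By Claim 2, the vector $(\tilde v_i(1-e_i))_i$ is $(G,j+1)$-feasible. Hence $\sum_iq_i(1-e_i)\ge\Psi(G,j+1)$. Also $\sum_iq_i\le\Psi(G,j)$, because $\tilde v\le v$. It follows that
$$\sum_iq_i(1-3e_i)\ge3\Psi(G,j+1)-2\Psi(G,j).\tag{6}$$

**Step 3: mistakes on the teacher's sample.** Fix $L$ and $Z\subseteq W$, and write $F=\mathcal F(Z,L)$. Take a nonzero $\varphi\in[0,1]^Z$, and draw a multiset $B$ of $k$ examples from $\pi=\varphi/|\varphi|$. By Claim 1, some member of $F$ makes at most $\mathrm{loss}(B)$ mistakes on $B$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{f\in F}\big(\mathrm{err}_\pi(f)-\mathrm{err}_B(f)\big)\le\sqrt{\frac{\ln|F|}{2k}}\le\frac18,$$
where $\mathrm{err}$ denotes the error rate. Thus $\min_f\mathrm{err}_\pi(f)\le\Lambda(\varphi)+1/8$. For every $\varphi\in[0,1]^Z$ we conclude that
$$\min_{f\in F}\sum_{i\in Z}\varphi_i\big(\mathbf 1\{f(x_i)\ne y_i\}-\tfrac14\big)\le\mathrm{Conf}(W).$$

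By the minimax theorem, some distribution on $F$ has error probabilities $\bar e_i$ with
$$\sum_{i\in Z}\max\{\bar e_i-\tfrac14,0\}\le\mathrm{Conf}(W).$$
At most $8\,\mathrm{Conf}(W)$ indices of $Z$ have $\bar e_i\ge3/8$. By the sampling fact, some plurality of $r$ members of $F$ is correct on all the others. So the teacher makes at most $8\,\mathrm{Conf}(W)$ mistakes on $Z$.

**Step 4: mistakes on the whole sample.** Condition on $L$. The teacher $\hat f$ belongs to the fixed family of pluralities of $r$ members of $\mathcal F([m],L)$. This family has size at most $\exp(8d_Lr^2\ell)$. For each member $f$, let
$$E_f=\{i:f(x_i)\ne y_i,\ y_i\in L(x_i)\},\qquad\mu_f=\gamma\sum_{i\in E_f}q_i.$$
Independence of the keep decisions gives $\mathbb E\,e^{-|E_f\cap Z|}\le e^{-\mu_f/2}$. By Jensen's inequality,
$$\mathbb E\max_f\big(\mu_f/2-|E_f\cap Z|\big)\le8d_Lr^2\ell.$$
Together with Step 3, this yields
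$$\sum_iq_i(\epsilon_i-e_i)\le\frac{\mathbb E\,\mu_{\hat f}}\gamma\le\frac{16}\gamma\big(\mathrm{Conf}(W)+d_Lr^2\ell\big).\tag{7}$$

Finally, let $u$ be any $(G,j)$-feasible vector. At most $4\|u-v\|^2/\theta^2$ indices of $W$ have $u_i\le\theta/2$. By (2) and (3), $\mathrm{Conf}(W)\le\mathrm{Pen}(G,j)$. Substituting (6) and (7) into (5) proves the lemma. ∎

## D Existence of a Good Container

We first show that one test can remove a constant fraction of a conflict while sparing almost all of a given realizable set.

**Lemma 5** (One test). Let $R$ be realizable, and let $\varphi\in[0,1]^m$ satisfy $\Lambda(\varphi)\ge1/8$ and $|\varphi|\ge a$. With probability at least $1-4m^{-3}$, two fresh batches of $P$ uniform positions yield a test whose set $E$ of rejected indices satisfies
$$|E\cap R|\le a,\qquad\sum_{i\in E}\varphi_i\ge\frac{|\varphi|}{32}.$$

*Proof.* Let $\pi=\varphi/|\varphi|$. Let $C$ be a sequence of independent draws from $\pi$ whose length is uniform on $\{0,\dots,k-1\}$. For a sequence $A$ of examples from $R$, define
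$$F(A)=\mathbb E\,\mathrm{loss}(A+C),\qquad T_A(z)=F(A+z)-F(A)\in[0,1].$$
Since $A$ has loss zero, $0\le F(A)\le k$. Telescoping over the length of $C$ gives
$$\mathbb E_{i\sim\pi}T_A(z_i)=\frac1k\,\mathbb E_{B\sim\pi^k}\,\mathrm{loss}(A+B)\ge\Lambda(\varphi)\ge\frac18.$$
For every such $A$, it follows that
$$\Pr_{i\sim\pi}\big[T_A(z_i)\ge3/32\big]\ge1/32.\tag{8}$$

Start with $A$ empty. While the first batch contains an $i\in R$ with $T_A(z_i)\ge1/32$, append $z_i$ to $A$. Each addition raises $F(A)$ by at least $1/32$, so there are at most $32k$ additions. At termination, the batch misses the set
$$R_A=\{i\in R:T_A(z_i)\ge1/32\}.$$
There are at most $e^{32k\ell}$ possible sequences $A$. A fixed set of size greater than $a$ is missed with probability at most $e^{-aP/m}=e^{-2rk}$. Hence $|R_A|\le a$, except with probability $m^{-3}$.

In the second batch, accept each draw $i$ with probability $\varphi_i$. The accepted draws are independent samples from $\pi$, and their expected number is $P|\varphi|/m\ge2rk$. Extend the batch indefinitely for the analysis. By Chernoff's bound, the first $rk$ accepted draws lie in the actual batch, except with probability $m^{-3}$.

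Use these draws to form independent copies $C_1,\dots,C_r$ of $C$. By the sampling fact, the average in (1) differs from $T_A(z_i)$ by less than $1/32$ for every $i$, except with probability $2m^{-3}$. The test then rejects no index of $R\setminus R_A$, and it rejects every index counted in (8). ∎

*Proof of Lemma 3.* Fix a realizable $R$ of size $\mathrm{opt}(S)$, and split the pool into $Q$ pairs of batches. We construct a candidate starting from $G=X\times Y$ and $j=0$. Let $v$ be the current core, and define the potential
$$\Phi=\Psi(G,j)-\mathrm{opt}(S)+2\Delta.$$
Initially $\Phi\le(m+2)\Delta$. Repeat the following until neither step applies.

- **Relax.** If $\Psi(G,j)-\Psi(G,j+1)>\Phi/6$, increase $j$ by one.
- **Remove.** Otherwise, if $\mathrm{Conf}(\{i:v_i>\theta/2\})>\Phi/(2\Gamma)$, choose a vector $\varphi$ witnessing this inequality. Apply Lemma 5 with a fresh pair of batches, and remove the rejected examples from $G$.

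*The potential is bounded below.* Suppose there have been at most $6\ell$ relaxations and at most $Q$ removals, all successful. The set $R_G=\{i\in R:z_i\in G\}$ has size at least $\mathrm{opt}(S)-Qa$, and $b_j\le e\zeta/\theta$. Using $v_i^2\ge1-2(1-v_i)$ and feasibility,
$$\Psi(G,j)\ge|R_G|-2b_j\ge\mathrm{opt}(S)-\Delta.$$
Thus $\Phi\ge\Delta$. A witness for a removal then has $\Lambda(\varphi)>1/8$ and $|\varphi|>\Phi/(2\Gamma)\ge a$, where we used $Q\ge2\Gamma$. It depends only on earlier batches, so Lemma 5 applies. The probability that any of the first $Q$ removals fails is at most $4Q/m^3$. Assume that none does.

*Each step makes progress.* A relaxation multiplies $\Phi$ by at most $5/6$. A removal rejects at least $|\varphi|/32$ indices with $v_i>\theta/2$. Setting these coordinates of $v$ to zero gives a feasible vector for the new container. So $\Phi$ decreases by at least
$$\frac{\theta^2}4\cdot\frac{|\varphi|}{32}\ge\frac{\theta^2\Phi}{256\,\Gamma}=\frac\ell Q\,\Phi.$$
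Reaching $6\ell$ relaxations or $Q$ removals would give $\Phi\le e^{-\ell}(m+2)\Delta<\Delta$, a contradiction. The process therefore stops at a candidate.

*The final score is large.* When the process stops, taking $u=v$ shows that $\Gamma\,\mathrm{Pen}(G,j)\le\Phi/2$. Also $3(\Psi(G,j)-\Psi(G,j+1))\le\Phi/2$. Hence
$$V_S(G,j)\ge\Psi(G,j)-\Phi=\mathrm{opt}(S)-2\Delta.\qquad∎$$

## E Lower Bounds

The two bounds are multiclass counterparts of those in [6] and [15]. In each, the adversary relabels all examples drawn from one cell of probability at most $\eta/8$. By Chernoff's bound and the assumption on $n$, this exceeds its budget with probability at most
$$(e/8)^{\eta n}\le e^{-\eta n}\le\eta/100.$$

**The Natarajan term.** Let $d=d_{\rm N}$. Take points $x_1,\dots,x_d$ on which $\mathcal H$ realizes every choice from label pairs $\{y_j^0,y_j^1\}$. Put $M=\lceil8/(\eta d)\rceil$, and draw $\omega\in\{0,1\}^{d\times M}$ uniformly. The distribution $\mathcal D_\omega$ picks a uniform cell $(j,c)$ and outputs $(x_j,y_j^{\omega_{j,c}})$.

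Some hypothesis predicts the majority label at every point. By Khintchine's inequality, the expected absolute sum of $M$ random signs is at least $\sqrt{M/2}$. The expected accuracy of the best hypothesis is therefore at least $\frac12+\frac1{2\sqrt{2M}}$.

When the target comes from cell $(j,c)$, the adversary assigns label $y_j^0$ to all training examples from that cell. The resulting sample and the query are independent of $\omega_{j,c}$. So every learner has expected robust accuracy at most $1/2+\eta/100$. For some $\omega$, its excess error is at least
$$\frac1{2\sqrt{2M}}-\frac\eta{100}=\Omega\big(\min\{1,\sqrt{d_{\rm N}\eta}\}\big).$$

**The DS term.** If $d_{\rm DS}=1$, the preceding bound suffices. Otherwise, take a pseudo-cube on points $x_1,\dots,x_{d_{\rm DS}}$, and let $d=\min\{d_{\rm DS}-1,\lfloor8/\eta\rfloor\}$. Give mass $\eta/8$ to each of $x_1,\dots,x_d$, and the remaining mass to $x_{d_{\rm DS}}$. Label the points by a uniformly random pattern $h$ of the pseudo-cube. The best hypothesis has accuracy one.

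When the target is $x_j$ with $j\le d$, the adversary gives every training copy of $x_j$ a fixed label. The learner's view then depends on $h$ only through its other coordinates. Given those coordinates, $h(x_j)$ is uniform on at least two labels. For some $h$, the excess error is therefore at least
$$\frac{d\eta}8\Big(\frac12-\frac\eta{100}\Big)=\Omega\big(\min\{1,d_{\rm DS}\eta\}\big).$$

Taking the larger of the two bounds completes the proof of Theorem 4. ∎
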